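# A gap between the asymptotic regimes of partially Bayes p-values, and a prior that closes it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially Bayes p-values have two calibration guarantees: one as the per-unit sample size $K$ grows, and one as the number of units $n$ grows. We ask whether the two can be merged. We work with one-sided and equal-tailed p-values in the normal model with a noisy measurement of each unit's bias, the biases lying in $[0,1]$. Take a Dirichlet process prior with fixed concentration, centered at the true, uniform, bias distribution. Its p-values are calibrated if $n\ll\sqrt{K/\log K}$ or $n\gg\sqrt K\log K$. Strictly between these orders, the equal-tailed test rejects a true null with probability tending to one. For suitable bias distributions and sequences $(n,K)$, the same failure occurs under every species sampling prior with uniform base measure and an unbounded number of atoms. Nevertheless, we prove nonconstructively that a single prior has calibration error $O(n^{-\gamma})$ for some $\gamma>0$, uniformly over all $K$ and all bias distributions. It also matches the oracle whenever $n\gg\sqrt K$, which no method can do uniformly when $n=O(\sqrt K)$.

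## 1 Introduction

Consider $n$ parallel experiments. The $i$-th yields a biased estimate $T_i$ of an effect $\theta_i$ and an independent estimate $U_i$ of the bias $\nu_i$, each based on $K\in\mathbb N$ observations. The hypotheses of interest are $H_i:\theta_i=0$. Ignatiadis and Ma (2025) keep the effects fixed and give the biases a hierarchical model:

$$
T_i\sim \mathrm N(\theta_i+\nu_i,1/K),\quad U_i\sim \mathrm N(\nu_i,1/K),\qquad \nu_i\mid G\overset{\text{iid}}{\sim}G,\qquad G\sim\Pi. \tag{1}
$$

Their partially Bayes p-value is a null tail area of $T_i$ given $U=(U_1,\dots,U_n)$. With $\bar\Phi$ the standard normal survival function, its one-sided form is

$$
P_i=\int\bar\Phi\big(\sqrt K(T_i-\nu_i)\big)\,\Pi(d\nu_i\mid U). \tag{2}
$$

The equal-tailed p-value is $2\min(P_i,1-P_i)$.

There are two benchmarks. The oracle $P_i^{\rm or}(G)$ is (2) with $\Pi=\delta_G$. The difference p-value $P_i^{\rm diff}=\bar\Phi(\sqrt{K/2}\,(T_i-U_i))$ is exactly uniform under the null, but shares no information across units.

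Let $\mathcal G$ be the set of distributions on $[0,1]$, with the weak topology. Unless stated otherwise, $\theta_1=0$ and the biases are iid from some $G^\star\in\mathcal G$. We measure the calibration error and the distance to the oracle by

$$
\mathcal E_{n,K}(\Pi,G^\star)=\sup_{\alpha\in[0,1]}\big|\mathbb P_{G^\star}[P_1\le\alpha]-\alpha\big|,\qquad
\mathcal D_{n,K}(\Pi,G^\star)=\mathbb E_{G^\star}\big|P_1-P_1^{\rm or}(G^\star)\big|.
$$

The equal-tailed p-value has calibration error at most $2\mathcal E_{n,K}$. We write $a\ll b$ for $a/b\to0$.

### 1.1 Motivation: Large $n$ and large $K$

Ignatiadis and Ma establish calibration as $K\to\infty$ with $n$ fixed (their Theorem 8) and as $n\to\infty$ with $K$ fixed (their Theorem 10). An analyst with many units and many observations per unit might conclude that calibration is assured. However, raising $K$ also refines the resolution at which $G^\star$ must be known. There is thus a range in which the units are numerous enough to influence one another, yet too few to reveal $G^\star$. In this range the fine structure of the prior decides the outcome.

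Our examples do not contradict either theorem. Model (1), which underlies their second case study, violates the equicontinuity in $K$ assumed in Theorem 8. Even so, for the Dirichlet process priors below, calibration holds in each regime separately (Remark S4). It is the joint limit that fails.

### 1.2 Summary of contributions

Section 2 reviews earlier work. Section 3 gives the lower bounds. We locate the window in which the Dirichlet process fails (Theorem 1), show that changing the law of its weights does not repair it (Theorem 2), and show that the oracle cannot be learned when $n=O(\sqrt K)$ (Proposition 3). Section 4 shows that calibration does not require learning the oracle. The p-values are insensitive to reweighting the prior by $e^{o(\sqrt n)}$, and this order is sharp (Theorem 4). From this we obtain one prior that is calibrated for all $K$ at once (Theorem 5). Proofs are in the Appendix.

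## 2 Related work

The closest results for model (1) are those of Ling, Li, Guan and Ignatiadis (2026). They obtain polynomial calibration rates for the nonparametric maximum likelihood plug-in, and a nearly matching lower bound for estimating the oracle. Ignatiadis and Kankanala (2026) and Cannella, Teh, Han and Polyanskiy (2026) prove regret bounds for hierarchical Bayes rules. These analyses keep the noise level bounded away from zero and proceed by learning the marginal density. Robins, van der Vaart and Ventura (2000) treat a single unit as $K\to\infty$. None of these results covers the range in between.

The view of the Dirichlet process posterior as penalized $k$-means comes from Kulis and Jordan (2012), and Rajkowski (2019) studies the geometry of its modal partition. At a fixed noise level the known defect is an excess of clusters (Miller and Harrison, 2014; Ascolani, 2026). Our failure comes from having too few. The category argument in Theorem 2 follows an idea of Freedman (1965).

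Fixed points have been used before to turn average guarantees into pointwise ones. Examples are the neutral measures of Levin (1976; see Gács, 2005) and the coverage inducing priors of Müller and Norets (2016). The latter are tailored to one experiment and one level. We need a single prior for all levels, all $n$ and all $K$, which requires a new stability bound and a construction across scales. The stability bound starts from the relative de Bruijn identity (see Verdú, 2010). Its sharpness uses Shannon's random coding argument.

## 3 Miscalibration: Between the two regimes

We begin with a heuristic. Suppose that the posterior groups the units into clusters that are $w$ standard errors wide. The misfit costs about $nw^2$ in log-likelihood, and each of the $\sqrt K/w$ clusters costs about $\log K$ in log prior probability. The best width is then $w\approx(\sqrt K\log K/n)^{1/3}$. It exceeds the noise level when $n\ll\sqrt K\log K$, and a cluster holds many units when $n\gg\sqrt{K/\log K}$. The following theorem confirms both thresholds.

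**Theorem 1** (The window of failure). *Let $\Pi=\mathrm{DP}(\beta,\mathrm{Unif}[0,1])$ with $\beta>0$ fixed, and let $G^\star=\mathrm{Unif}[0,1]$. Let $K\to\infty$ and $n=n(K)$.*

*(a) If $n\ll\sqrt{K/\log K}$, then $\mathcal E_{n,K}(\Pi,G^\star)\to0$.*

*(b) If $\sqrt{K/\log K}\ll n\ll\sqrt K\log K$, then $P_1$ converges in distribution to $(\delta_0+\delta_1)/2$.*

*(c) If $n\gg\sqrt K\log K$, then $\mathcal E_{n,K}(\Pi,G^\star)\to0$.*

In case (b), at every level $\alpha\in(0,1)$, the type I error tends to $1/2$ for the one-sided test and to $1$ for the equal-tailed test. This happens although the prior mean of $G$ equals $G^\star$. The tail area of $|T_1|$, which is the default in Ignatiadis and Ma, has the same limit. Indeed, for $T_1>0$ it differs from $P_1$ by at most $\bar\Phi(\sqrt KT_1)$, and $\sqrt KT_1\to\infty$ in probability.

In practice $\beta$ is given a hyperprior. More generally, one can use a species sampling prior, $G=\sum_j q_j\delta_{x_j}$. Here the atoms $x_j$ are iid $\mathrm{Unif}[0,1]$, and the weights $(q_j)$ are an independent random probability vector with any law.

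**Theorem 2** (Other discrete priors).

*(a) Give $\beta$ in Theorem 1 any fixed proper hyperprior on $(0,\infty)$. Let $G^\star$ be the Cantor distribution and $D=\log2/\log3$. If $K\to\infty$ and $(K/\log K)^{D/2}\ll n\ll K^{D/2}\log K$, then $P_1$ converges in distribution to $(\delta_0+\delta_1)/2$.*

*(b) Let $\Pi$ be a species sampling prior as above that, for every $J$, has at least $J$ nonzero weights with positive probability. For every $G^\star$ in a dense $G_\delta$ subset of $\mathcal G$, there is a sequence with $n,K\to\infty$ along which $\min(P_1,1-P_1)\to0$ in probability.*

The proof of Theorem 10 of Ignatiadis and Ma shows that $P_1$ approaches the oracle. That route is closed to every method unless $n\gg\sqrt K$.

**Proposition 3** (The oracle cannot be learned). *There are absolute constants $c,C>0$ such that, for $K\ge400$, $\theta_1=\dots=\theta_n=0$ and any function $\hat P$ of all the data,*

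$$
\sup_{G^\star\in\mathcal G}\mathbb E_{G^\star}\big|\hat P-P_1^{\rm or}(G^\star)\big|\ge c\exp(-Cn/\sqrt K).
$$

## 4 Calibration without learning the oracle

In this section, priors may charge distributions on all of $\mathbb R$.

### 4.1 Insensitivity to the prior

If $G$ is really drawn from $\Pi$, then $P_1$ is exactly uniform (Ignatiadis and Ma, Proposition 2). This is an average over $G$, so errors of opposite signs could cancel. Suppose, however, that conditioning $\Pi$ on a set $A$ hardly changes the p-values. Then calibration also holds on average over $A$. The next result shows that $A$ may be extremely small.

**Theorem 4** (Reweighting the prior).

*(a) There are absolute constants $C,\gamma>0$ with the following property. For all $n$ and $K$, and all priors with $\Pi'\le e^L\Pi$, the respective p-values $P_1'$ and $P_1$ satisfy*

$$
\mathbb E_{\Pi'}|P_1-P_1'|\le C\Big(\frac{1+L}{\sqrt n}\Big)^{\gamma},
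$$

*where the data follow (1) with $G\sim\Pi'$.*

*(b) If $L_n\gg\sqrt n$, there are $K_n$ and priors $\Pi_n'\le e^{L_n}\Pi_n$ on $\mathcal G$ for which the left-hand side has a positive lower limit.*

Part (a) assumes no compactness, entropy bound or posterior consistency.

### 4.2 One prior for all sample sizes

By Theorem 4(a), a prior cannot give appreciable mass to distributions at which it is miscalibrated. Consider a prior that puts its mass wherever its own calibration error is largest. Such a fixed point must be calibrated everywhere.

There are infinitely many noise levels to serve, so each can receive only a tiny share of the mass. We therefore give weight of order $2^{-d}$ to distributions smoothed at scale $2^{-d}$. At a given noise level, the much smoother components act like a flat prior and return $P_1^{\rm diff}$. The total weight of all remaining components is within a power of $n$ of the weight of the relevant one, whatever $K$ is.

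**Theorem 5** (Calibration uniformly in $K$). *There are a proper prior $\Pi^\dagger$ and constants $C,\gamma>0$, none depending on $n$ or $K$, such that:*

*(a) For every $n$,*

$$
\sup_{K\in\mathbb N}\ \sup_{G^\star\in\mathcal G}\ \mathcal E_{n,K}(\Pi^\dagger,G^\star)\le Cn^{-\gamma}.
$$

*(b) If $n\gg\sqrt K$, then $\sup_{G^\star\in\mathcal G}\mathcal D_{n,K}(\Pi^\dagger,G^\star)\to0$.*

*(c) For fixed $n$ and Lebesgue almost every fixed $(\nu_1,\dots,\nu_n)$, each null $P_i$ is asymptotically uniform as $K\to\infty$.*

By Proposition 3, the condition in (b) cannot be weakened. By Theorem 2(b), no species sampling prior of the kind described there satisfies (a), even pointwise in $G^\star$ and without a rate.

## 5 Conclusion

Calibration in the two separate regimes does not imply calibration between them, and standard discrete priors can fail there completely. Partially Bayes inference itself has no such gap: one prior is calibrated uniformly in $K$ and matches the oracle as soon as any method can. Our proof of this is an existence argument, and its exponent $\gamma$ is small. We leave open a computable prior with these properties, the best exponent, and the behavior at the two boundary orders in Theorem 1.

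## A Proofs

Unless stated otherwise, we multiply all variables by $R=\sqrt K$. In these *noise units* the errors are standard normal and $G^\star$ lives on $[0,R]$. Write $\varphi$ and $\varphi_n$ for the standard normal densities on $\mathbb R$ and $\mathbb R^n$, and put $f_G=G*\varphi$ and $f_\star=f_{G^\star}$.

A prior $\Pi$ induces the law $\pi=\int G^{\otimes n}\,\Pi(dG)$ of $\nu=(\nu_1,\dots,\nu_n)$ and the marginal density $m=\pi*\varphi_n$ of $U$. By Bayes' rule, as in Theorem 5(b') of Ignatiadis and Ma,

$$
\Pi(\nu_1\in dx\mid U)\propto\varphi(U_1-x)\,\hat G(dx),\qquad \hat G=\mathbb E_\Pi[G\mid U_2,\dots,U_n]. \tag{S1}
$$

Constants $c,C,\gamma>0$ may change from line to line.

### A.1 Auxiliary lemmata

For a $[0,1]$-valued variable $P$, put $e(P)=\sup_{\alpha\in[0,1]}|\mathbb P[P\le\alpha]-\alpha|$. The first lemma is the comparison device used by Ignatiadis and Ma.

**Lemma S1.** $e(P)\le e(Q)+2(\mathbb E|P-Q|)^{1/2}$.

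*Proof.* We have $\mathbb P[P\le\alpha]\le\mathbb P[Q\le\alpha+x]+\mathbb E|P-Q|/x$, and similarly from below. Optimize over $x>0$. ∎

The second is a form of the argument of Schwartz (1965).

**Lemma S2.** *Let $n\to\infty$, allowing $K$ and $G^\star$ to vary. Suppose that for each $\varepsilon>0$:*

*(i) $\Pi\{\mathrm{KL}(f_\star\|f_G)\le\varepsilon\}\ge e^{-o(n)}$;*

*(ii) $\Pi$-almost all $f_G$ lie in a union of $e^{o(n)}$ total variation balls of radius $\varepsilon$.*

*Then $\mathcal D_{n,K}\to0$ and $\mathcal E_{n,K}\to0$.*

*Proof.* Fix $\delta>0$ and take a cover of radius $\delta/4$. For each ball that meets $\{f:\mathrm{TV}(f,f_\star)>\delta\}$, some set has probability at least $\delta/2$ larger under every member of the ball than under $f_\star$. Hoeffding's inequality gives a test based on $U_2,\dots,U_n$ with both errors at most $e^{-(n-1)\delta^2/8}$. The maximum of these tests has both errors at most $e^{-n\delta^2/9}$ for large $n$.

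Let $Y$ be the prior average of $\sum_{i\ge2}\log(f_\star/f_G)(U_i)$ over the set in (i). Then $\mathbb EY\le n\varepsilon$ and $\mathbb Ee^{-Y}\le1$, so $\mathbb EY_+\le n\varepsilon+1$. By the inequalities of Jensen and Markov, the integrated likelihood ratio is at least $e^{-n\sqrt\varepsilon-o(n)}$, except with probability $\sqrt\varepsilon+o(1)$. For $\sqrt\varepsilon<\delta^2/9$, the expected posterior mass of $\{\mathrm{TV}(f_G,f_\star)>\delta\}$ is therefore at most $\sqrt\varepsilon+o(1)$. Hence $\mathbb E\,\mathrm{TV}(f_{\hat G},f_\star)\to0$.

Let $Q_G$ be the null law of $(T_1,U_1)$, and let $\psi$ be the $\mathrm N(0,1/2)$ density. The variable $(T_1+U_1)/2$ has density $G*\psi$. It is independent of $T_1-U_1$, whose law is free of $G$. By Wiener's Tauberian theorem, there is $k\in L^1$ with $\|\psi-k*\varphi\|_1\le\varepsilon$. Thus

$$
\mathrm{TV}(Q_{\hat G},Q_{G^\star})\le\varepsilon+\|k\|_1\mathrm{TV}(f_{\hat G},f_\star).
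$$

The mean total variation distance between the two conditional laws of $T_1$ given $U_1$ is at most twice the left-hand side. Now use (S1) and Lemma S1. ∎

We verify the hypotheses using two facts. First, convexity of relative entropy gives

$$
G\ge(1-\varepsilon)\tilde G\quad\Longrightarrow\quad \mathrm{KL}(f_\star\|f_G)\le-\log(1-\varepsilon)+\tfrac12W_2^2(G^\star,\tilde G), \tag{S2}
$$

where $W_2$ is the Wasserstein distance. Second, the densities $f_G$ with $G$ on $[0,R]$ are covered by $e^{C_\varepsilon R}$ balls of radius $\varepsilon$. To see this, round $G$ to a grid of mesh $\varepsilon/2$ and cover the resulting simplex.

The last lemma is the main tool. It allows the prior to contain a smooth part of arbitrarily large mass. Note that p-values do not depend on how the prior is normalized.

**Lemma S3.** *Let $n\ge2$. Let $\pi'$ and $\pi_1$ be exchangeable probability measures on $\mathbb R^n$ with $\pi'\le e^L\pi_1$. Let $\pi_0$ be an exchangeable finite measure that is either zero or has a positive density whose logarithm is $n^{-1/2}$-Lipschitz in each coordinate. Put $\pi=\pi_0+\pi_1$, and let $m',m_1,m_0,m$ be the corresponding marginal densities. Let $P_1$ and $P_1'$ be the p-values under $\pi$ and $\pi'$. Define*

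$$
\zeta=\frac{L+\log n+1}{\sqrt n},\qquad B=\{m'(U)\ge m(U)/n\},\qquad V=\mathbb E_\pi\big[\|\nu-U\|^2\mid U\big].
$$

*If $\nu\sim\pi'$, then, with absolute constants,*

$$
\text{(i) }\ \mathbb E\big[|P_1-P_1'|\,\mathbf 1_B\big]\le C\zeta^\gamma,\qquad
\text{(ii) }\ e(P_1)\le C\zeta^{\gamma},\qquad
\text{(iii) }\ \mathbb EV\le Cn(1+\zeta).
$$

*Proof.* Write $Z=U-\nu$, and recall that $\Delta\varphi_n(z)=(\|z\|^2-n)\varphi_n(z)$.

**Step 1: Two preliminary bounds.** Under $\pi_0$, the posterior density of $\nu_i-U_i$ is proportional to $\varphi(x)e^{v(x)}$, where $v$ is $n^{-1/2}$-Lipschitz. It therefore differs from $\varphi(x)$ by at most $Cn^{-1/2}e^{2|x|}\varphi(x)$. Consequently, the p-value under $\pi_0$ is within $Cn^{-1/2}$ of $P_1^{\rm diff}$, and

$$
\big|\mathbb E_{\pi_0}[\|Z\|^2\mid U]-n\big|=|\Delta m_0|/m_0\le C\sqrt n. \tag{S3}
$$

Next, suppose that $0\le h\le e^L$ and $\int hm_1\le1$. The variable $X=(\|Z\|^2-n)/(4\sqrt n)$ satisfies $\mathbb Ee^X\le e^{1/8}$. Also $hX\le hL+e^L(X-L)_+\le hL+e^X$. Taking expectations with $\nu\sim\pi_1$ gives

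$$
\int h\,\Delta m_1=\mathbb E_{\pi_1}\big[h(U)(\|Z\|^2-n)\big]\le4\sqrt n\,(L+2). \tag{S4}
$$

Now $V$ is a convex combination of the corresponding posterior moments under $\pi_0$ and $\pi_1$. So (iii) follows from (S3), and from (S4) with $h=m'/m_1$.

**Step 2: A gradient bound.** Let $r=\log(m'/m)\le L$, and set

$$
g=\max(r,-\log n-1),\qquad h=e^g-e^{-\log n-1}.
$$

Then $|g|\le\sqrt n\,\zeta$ and $0\le h\le m'/m$. Almost everywhere,

$$
m'\|\nabla g\|^2=\nabla g\cdot\nabla m'-\nabla h\cdot\nabla m.
$$

Multiply by a smooth cutoff $\chi(u/j)$, integrate by parts, and let $j\to\infty$. The functions $g,h$ are bounded and locally Lipschitz, and the derivatives of $m,m'$ are integrable. Fatou's lemma therefore gives

$$
\mathbb E\|\nabla g(U)\|^2\le-\int g\,\Delta m'+\int h\,\Delta m_0+\int h\,\Delta m_1\le Cn\zeta.
$$

Here the first term is at most $\|g\|_\infty\sqrt{2n}$, and the other two are bounded by (S3) and (S4). By symmetry, $\mathbb E(\partial_1g(U))^2\le\delta^2:=C\zeta$. We may assume that $\delta$ is below a small absolute constant, since otherwise (i) and (ii) are trivial.

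**Step 3: From gradients to p-values.** The posterior moment generating function of $\nu_1-U_1$ under $\pi$ is

$$
M(s)=e^{s^2/2}\,m(U+se_1)/m(U).
$$

Define $\tilde M$ in the same way from $\pi'$. Both functions are entire, and $\mathbb E\tilde M(s)=e^{s^2/2}$. Also let

$$
W=\int\big(\partial_1g(\nu_1+y,U_2,\dots,U_n)\big)^2\varphi(y)\,dy,
$$

so that $\mathbb EW\le\delta^2$. For $S\ge1$, outside an event of probability $\delta+4e^{-S^2/2}$,

$$
W\le\delta,\qquad |Z_1|\le S,\qquad \tilde M(\pm S)\le e^{S^2}.
$$

Assume these bounds and the event $B$. By Cauchy–Schwarz, for $|s|\le S$,

$$
|g(U+se_1)-g(U)|\le\big(4S\delta/\varphi(2S)\big)^{1/2}\le\omega:=C\delta^{1/2}e^{2S^2}.
$$

Our choice of $S$ will make $\omega<1$. Since $r(U)\ge-\log n$, we then have $g=r$ along this segment. Hence $|\log(\tilde M/M)|\le\omega$ on $[-S,S]$. By convexity, $\tilde M\le e^{S^2}$ there. So $F=M-\tilde M$ is bounded by $4e^{S^2}$ on the disc $|z|\le S$, and by $2\omega e^{S^2}$ on its real diameter.

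In a half-disc, the harmonic measure of the diameter is at least an absolute constant $\eta\in(0,1)$ at all points with $|z|\le S/2$. The two-constants theorem gives $|F(z)|\le4e^{S^2}\omega^\eta$ at these points. As $F(0)=0$, Schwarz's lemma gives $|F(iy)|\le8|y|e^{S^2}\omega^\eta$ for $|y|\le S/2$. Moreover, $|F(iy)|\le2$ for all real $y$. By Fourier inversion,

$$
|P_1-P_1'|\le\frac1{2\pi}\int\frac{|F(iy)|}{|y|}e^{-y^2/2}\,dy\le Ce^{3S^2}\delta^{\eta/2}+Ce^{-S^2/8}.
$$

The choice $S^2=(\eta/12)\log(1/\delta)$ proves (i).

**Step 4: Calibration.** By Markov's inequality, $m_1(U)\le\sqrt n\,m'(U)$ except with probability $n^{-1/2}$. If this holds and $B$ fails, then $\pi_1$ has posterior weight at most $n^{-1/2}$. Step 1 then gives $|P_1-P_1^{\rm diff}|\le Cn^{-1/2}$. Thus $Q=P_1'\mathbf 1_B+P_1^{\rm diff}\mathbf 1_{B^c}$ satisfies $\mathbb E|P_1-Q|\le C\zeta^\gamma$.

Given $U$, the variable $P_1'$ is uniform, so $\mathbb P[B,\,P_1'\le\alpha]=\alpha\,\mathbb P[B]$. For the other part, generate every $T_i$ under its null. Then the $P_i^{\rm diff}$ are iid uniform; let $F_n$ be their empirical distribution function. By symmetry,

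$$
\big|\mathbb P[B^c,\,P_1^{\rm diff}\le\alpha]-\alpha\,\mathbb P[B^c]\big|=\big|\mathbb E[\mathbf 1_{B^c}(F_n(\alpha)-\alpha)]\big|\le n^{-1/2}.
$$

Hence $e(Q)\le n^{-1/2}$, and Lemma S1 gives (ii). ∎

### A.2 Proof of Theorem 1(b) and Theorem 2(a)

Put $D=1$ in the uniform case, and set $N=R^D$, $\ell=\log R$ and $k_*=\min(n,N)$. In both cases, an interval of length $w\in[1,R]$ has $G^\star$-mass at most $Cw^D/N$. The support meets at most $CN/w^D$ cells of a grid of mesh $w$. The first property gives $f_\star\le C/N$. Write $\nu_i^\star$ for the true biases.

The assumption is $N\ell^{-D/2}\ll n\ll N\ell$. It allows us to choose $w$, with $R/w$ an integer, such that $(N/k_*)^{1/D}\ll w\ll(k_*\ell/n)^{1/2}$. Then $w\to\infty$ and

$$
nw^2+N\ell/w^D=o(k_*\ell). \tag{S5}
$$

**Step 1: A lower bound on the marginal likelihood.** Restrict $\beta$ to a compact subset of $(0,\infty)$ with positive prior mass. Suppose that the $\nu_i^\star$ occupy $k\le CN/w^D$ cells of mesh $w$, with counts $n_1,\dots,n_k$. Put $a=\beta w/R$, and let $x^{(j)}$ denote the rising factorial. The prior probability that each $\nu_i$ lies in the cell of $\nu_i^\star$ is

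$$
\frac{\prod_j a^{(n_j)}}{\beta^{(n)}}\ge\Big(\frac an\Big)^k\frac{\prod_jn_j!}{n!\,(en)^{\beta}}\ge e^{-Ck\ell}k^{-n}.
$$

For such $\nu$, we have $\varphi_n(U-\nu)\ge\exp(-n-\|U-\nu^\star\|^2-nw^2)$. By (S5), with probability tending to one,

$$
m(U)\ge N^{-n}e^{-o(k_*\ell)}. \tag{S6}
$$

**Step 2: The posterior has few atoms near the support.** Fix $A\ge1$ and $\eta>0$. Let $E$ be the set of vectors $\nu$ with at least $k_0=\lceil\eta k_*\rceil$ distinct values within distance $A$ of the support of $G^\star$. We claim that $\pi(E)\le e^{-ck_*\ell}$.

For fixed $\beta$, the number of distinct values is a sum of independent Bernoulli variables with total mean at most $C\ell$. So $\pi(E)\le(C\ell/k_0)^{k_0}$, which proves the claim when $D=1$.

For $D<1$ and any hyperprior, the distinct values are iid uniform given the partition. Each lies within $A$ of the support with probability at most $C_AR^{D-1}$. So $\pi(E)\le(enC_AR^{D-1}/k_0)^{k_0}$, and $n/k_0\le\ell/\eta$ gives the claim.

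Since $f_\star\le C/N$,

$$
\mathbb E\int_E\varphi_n(U-\nu)\,\pi(d\nu)\le(C/N)^n\pi(E).
$$

Together with (S5), (S6) and Markov's inequality, this shows that $\Pi(E\mid U)\to0$ in probability.

**Step 3: Few atoms cannot serve many units.** Fix $\delta\in(0,1)$, and let $k_1=\lceil2A+2\rceil k_0$. The probability that some $k_1$ unit cells together contain $\delta n$ of the $\nu_i^\star$ is at most

$$
(CN/k_1)^{k_1}\,2^n\,(Ck_1/N)^{\delta n}.
$$

For small enough $\eta$, we have $k_1\le\delta n/2$, and $k_1/N$ is so small that this bound tends to zero. If there are no such cells, every $\nu\notin E$ has fewer than $\delta n$ coordinates with $|\nu_i-\nu_i^\star|\le A$. By exchangeability, and since $\delta$ is arbitrary, the posterior mass $p_0$ that $\nu_1$ gives to $[\nu_1^\star-A,\nu_1^\star+A]$ satisfies $\mathbb Ep_0\to0$.

**Step 4: The posterior picks one side.** Let $p_+$ and $p_-$ be the posterior masses to the right and left of this interval. Condition on $\nu_1^\star,U_2,\dots,U_n$, and regard them as functions of $U_1$. If both are nonzero, then by (S1) the derivative of $\log(p_+/p_-)$ is a difference of two conditional means, and is at least $2A$. The set where $|\log(p_+/p_-)|\le\sqrt A$ thus has length at most $A^{-1/2}$. The conditional density of $U_1$ is at most $1$, so

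$$
\mathbb E\min(p_+,p_-)\le A^{-1/2}+e^{-\sqrt A}.
$$

When $|T_1-\nu_1^\star|\le A/2$,

$$
\min(P_1,1-P_1)\le\min(p_+,p_-)+p_0+\bar\Phi(A/2).
$$

Letting $K\to\infty$ and then $A\to\infty$ gives $\mathbb E\min(P_1,1-P_1)\to0$. Finally, both the prior and $G^\star$ are invariant under $x\mapsto R-x$. Hence $P_1$ and $1-P_1$ have the same law. ∎

### A.3 Proof of Theorem 1(a) and (c)

**(a)** Here $\hat G$ is proportional to $\beta\,\mathrm{Unif}[0,R]+\sum_{j\ge2}\rho_j$, where $\rho_j$ is the posterior of $\nu_j$ given $U_2,\dots,U_n$. Let $x=4\sqrt{\log R}$, so that $nx/R\to0$. With probability tending to one, all $U_j$ lie in $[x,R-x]$, and $|U_1-U_j|>2x$ for all $j\ge2$.

Given the remaining biases, $\nu_j$ has posterior proportional to $\varphi(U_j-\cdot)\{\beta\,\mathrm{Unif}[0,R]+\sum_{l\ne1,j}\delta_{\nu_l}\}$. The normalizing constant is at least $\beta/(2R)$. Therefore

$$
\rho_j\{|\nu_j-U_j|>x\}\le2R(\beta+n)\varphi(x)/\beta\le CR^{-6}.
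$$

It follows that $\sum_{j\ge2}\int\varphi(U_1-y)\,\rho_j(dy)=o(1/R)$. The uniform term contributes $(1-o(1))\beta/R$. By (S1), the posterior of $\nu_1$ is within $o(1)$ of $\mathrm N(U_1,1)$ in total variation. Thus $P_1-P_1^{\rm diff}\to0$ in probability, and Lemma S1 applies.

**(c)** For small $\varepsilon$, split $[0,R]$ into $k=\lceil R/\varepsilon\rceil$ equal cells $I_j$. The masses $G(I_j)$ are Dirichlet with common parameter $a=\beta/k\le1$. Their density is at least $\Gamma(\beta)\Gamma(a)^{-k}\ge\Gamma(\beta)a^k$. Hence

$$
\Pi\{G(I_j)\ge(1-\varepsilon)G^\star(I_j)\text{ for all }j\}\ge\frac{\Gamma(\beta)a^k\varepsilon^{k-1}}{(k-1)!}\ge e^{-C_\varepsilon R\log(2R)}.
$$

On this event, (S2) applies with $\tilde G=\sum_jG^\star(I_j)\,G(\cdot\mid I_j)$ and $W_2\le\varepsilon$. Lemma S2 completes the proof. ∎

### A.4 Proof of Theorem 2(b)

For fixed $n$ and $K$, the quantity $\mathbb E_{G^\star}\min(P_1,1-P_1)$ is continuous in $G^\star$, by Scheffé's lemma. So the set $O_j$ on which it is below $1/j$ for some $n,K\ge j$ is open. By Baire's theorem, it suffices to show that each $O_j$ is dense.

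In the original units, let $G_0$ have finitely many atoms, all in $(0,1)$. Put $G^\star=G_0*\mathrm{Unif}[-w/R,w/R]$. Fix $n$ and $w$, and let $K\to\infty$, so that $G^\star\to G_0$. Call two units neighbors if they come from the same atom of $G_0$.

In noise units, the posterior weight of a partition of the units is proportional to its prior probability times

$$
\prod_{\text{blocks }b}\ \frac1R\int_0^R\prod_{i\in b}\varphi(U_i-x)\,dx.
$$

The integral tends to a positive limit for a block of neighbors. For any other block it is eventually at most $e^{-cR^2}$. Among partitions into blocks of neighbors, the partition into full neighbor classes has strictly the fewest blocks. It has positive prior probability by assumption. Its posterior probability therefore tends to one.

Let $b$ be the class of unit 1, and let $\bar U_b$ be the mean of the $U_i$ over it. Then

$$
P_1-\bar\Phi\bigg(\frac{T_1-\bar U_b}{\sqrt{1+1/|b|}}\bigg)\to0\quad\text{in probability}. \tag{S7}
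$$

Given a class with $|b|\ge2$, the variable $T_1-\bar U_b$ has an independent summand $(1-1/|b|)\,\mathrm{Unif}[-w,w]$. Its density is thus at most $1/w$. Hence

$$
\limsup_{K\to\infty}\mathbb E\min(P_1,1-P_1)\le\mathbb P[|b|=1]+C/w.
$$

This is below $1/j$ for large $n$ and $w$. So $G_0$ lies in the closure of $O_j$, and such $G_0$ are dense in $\mathcal G$. ∎

**Remark S4.** With $w=0$, (S7) gives calibration as $K\to\infty$ at every fixed vector in $(0,1)^n$. The proof of Theorem 1(c) also covers fixed $K$, every $G^\star\in\mathcal G$ and every hyperprior on $\beta$, after restricting $\beta$ to a compact set. So the Dirichlet process priors above are calibrated in both separate regimes.

### A.5 Proof of Proposition 3

Let $k=\lfloor R/10\rfloor\ge2$, and take $G^\star=k^{-1}\sum_{j=0}^{k-1}\delta_{10j+\xi_j}$ with iid fair $\xi_j\in\{0,1\}$. Reveal the index of the atom of every unit, and let $j$ be that of unit 1. Also reveal all $\xi_l$ with $l\ne j$.

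With probability at least $c(1-1/k)^{n-1}$, no other unit has index $j$ and $T_1,U_1\in[10j,10j+1]$. On this event, the posterior odds of $\xi_j$ lie in $[1/e,e]$. Moreover, the oracle is within $0.01$ of $\bar\Phi(T_1-10j-\xi_j)$. Its two possible values thus differ by at least $\bar\Phi(0)-\bar\Phi(1)-0.02>0.3$. The Bayes risk is therefore at least $c(1-1/k)^{n-1}\ge ce^{-Cn/R}$. ∎

### A.6 Proof of Theorem 4

**(a)** We may assume that $n\ge2$ and $1+L\le\sqrt n$. Apply Lemma S3(i) with $\pi_0=0$. In this case $\mathbb P[B^c]\le n^{-1}\int m=1/n$, and $\zeta\le C((1+L)/\sqrt n)^{1/2}$.

**(b)** By decreasing $L=L_n$, we may assume that $\sqrt n\ll L\ll n$. Let $I=\mathbb E\log(1+\tanh Y)$ for $Y\sim\mathrm N(1,1)$. This is a nonzero relative entropy, so $I>0$. Put $J=\lceil e^{nI-L/3}\rceil$. Choose distinct points $x_s\in(0,1)$ indexed by $s\in\{\pm1\}^J$, and define

$$
G_j=2^{-J}\sum_s\delta_{Rx_s+s_j}\quad(1\le j\le J),\qquad
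G_0=2^{-J-1}\sum_s(\delta_{Rx_s+1}+\delta_{Rx_s-1}).
$$

Let $\Pi'$ be uniform on $G_1,\dots,G_J$, and let $\Pi=(1-e^{-L})\delta_{G_0}+e^{-L}\Pi'$.

For fixed $n$ and $K\to\infty$, the posteriors converge to those of an experiment that reveals the index $s^{(i)}$ of each unit and $Y_i=U_i-Rx_{s^{(i)}}$. By taking $K_n$ large enough, we may work in that experiment. There, the likelihood ratio of $G_j$ to $G_0$ is

$$
\lambda_j=\prod_i\big(1+s^{(i)}_j\tanh Y_i\big).
$$

By symmetry, suppose that $G_1$ is true. Then $\log\lambda_1=nI+O_P(\sqrt n)$, while $\mathbb E\lambda_j=1$ for $j\ge2$. Consequently, in probability,

$$
\sum_{j\ge2}\lambda_j\big/\lambda_1\to0,\qquad e^{-L}J^{-1}\sum_{j\ge1}\lambda_j\to0.
$$

So the posterior concentrates on $G_1$ under $\Pi'$, and on $G_0$ under $\Pi$. The oracle for $G_1$ knows $\nu_1$. The oracle for $G_0$ gives weight $(1-s_1^{(1)}\tanh Y_1)/2$ to a point at distance $2$ from it. Their mean absolute difference is a positive constant that does not depend on $n$. ∎

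### A.7 Proof of Theorem 5

**Step 1: A family of priors.** We define the priors in the original units. For $d\ge0$, let $\kappa_d(x)=2^{d-1}e^{-2^d|x|}$. Let $\Lambda_d^0$ be the law of $\sum_{j=0}^{2^d}q_j\delta_{j2^{-d}}$, with $q$ uniform on the simplex.

Given a sequence $\Lambda=(\Lambda_d)_{d\ge0}$ of probability measures on $\mathcal G$, define $\Pi_\Lambda$ as follows. Draw the level $d$ with probability $2^{-d-1}$, draw $H\sim(\Lambda_d+\Lambda_d^0)/2$, and set $G=H*\kappa_d$.

Assign to level $d$ the finite set $S_d$ of integer pairs $(n,K)$ with $n\ge2$ and $2^{d-1}<n\sqrt K\le2^d$. Steps 2 and 3 show that there are absolute constants $C_0,\gamma_0>0$ such that, for all $\Lambda$ and $d$,

$$
\Lambda_d\big\{H:\ \mathcal E_{n,K}(\Pi_\Lambda,H)\le C_0n^{-\gamma_0}\text{ for all }(n,K)\in S_d\big\}\ge\tfrac12. \tag{S8}
$$

**Step 2: A grid of precisions.** Fix $d$ and $n\ge2$. Model (1) makes sense for any real precision, so consider

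$$
K_0=4^{d-1}n^{-2}(1+j/n^2),\qquad j=0,\dots,3n^2.
$$

Each of these satisfies $2^{d-1}\le n\sqrt{K_0}\le2^d$.

Call a level $d'$ smooth if $2^{d'}\le\sqrt{K_0/n}$. Convolution and mixing preserve a Lipschitz bound on a log-density. In noise units for $K_0$, the smooth levels therefore satisfy the condition on $\pi_0$ in Lemma S3. The other levels have total weight at most $\sqrt{n/K_0}$. They include the component $\Lambda_d$, which has weight $2^{-d-2}\ge1/(8n\sqrt{K_0})$. Rescale the prior so that these other levels form a probability measure $\pi_1$.

Suppose that $\Lambda_d(A)\ge n^{-9}$. Then Lemma S3 applies with

$$
\pi'=\int(H*\kappa_d)^{\otimes n}\,\Lambda_d(dH\mid A),\qquad e^L=8n^{21/2}.
$$

On average over $A$, it gives $e(P_1)\le Cn^{-\gamma}$ and $\mathbb EV\le Cn$. Consequently, each of the sets

$$
\big\{H:\ \pm(\mathbb P_{H*\kappa_d}[P_1\le\alpha]-\alpha)>Cn^{-\gamma}\big\},\qquad
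\big\{H:\ \mathbb E_{H*\kappa_d}V>Cn\big\}
$$

has $\Lambda_d$-mass below $n^{-9}$, for otherwise we could take it as $A$.

Take the union of these sets over $\alpha\in\{0,1/n,\dots,1\}$, over the grid of $K_0$, and over $n\ge2$. It has mass at most $\sum_{n\ge2}20n^{-6}<1/2$. For $H$ outside the union, every $n\ge2$ and every grid value $K_0$,

$$
\mathcal E_{n,K_0}(\Pi_\Lambda,H*\kappa_d)\le Cn^{-\gamma}+1/n,\qquad \mathbb E_{H*\kappa_d}V\le Cn. \tag{S9}
$$

**Step 3: Removing the grid and the smoothing.** Let $(n,K)\in S_d$. Choose a grid value with $K=K_0(1+\tau)$ and $0\le\tau\le n^{-2}$.

At the same data, the posterior for $K$ is the posterior for $K_0$ reweighted by $\exp(-\tau K_0\|\nu-U\|^2/2)$, in the original units. Reweighting a probability measure by a function $v\in[0,1]$ moves it by at most $1-\mathbb Ev$ in total variation. So the two posteriors are within $\tau V/2$ of each other. Also $\sup_x|\bar\Phi(\sqrt Kx)-\bar\Phi(\sqrt{K_0}x)|\le\tau$. The two p-values thus differ by at most $n^{-2}(V+1)$.

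It remains to compare the laws of $(T_1,U)$. At precision $K_0$, by convexity, the relative entropy between the laws under $H*\kappa_d$ and $H$ is at most $(n+1)K_04^{-d}\le(n+1)/n^2$. Changing the precision from $K_0$ to $K$ costs relative entropy at most $Cn\tau^2$. By Pinsker's inequality, the total change is at most $Cn^{-1/2}$ in total variation. Combining these bounds with (S9) and Lemma S1 proves (S8).

**Step 4: The fixed point.** In the product of the weak topologies, the sequences $\Lambda$ form a compact, convex, metrizable set. For fixed data, the p-value under $\Pi_\Lambda$ is a ratio of two uniformly convergent series of continuous functions of $\Lambda$, with positive denominator. The law of $(T_1,U)$ is continuous in $H$ in total variation. So the law of $P_1$ is weakly continuous in $(\Lambda,H)$. The Kolmogorov distance to the uniform law is weakly continuous as well. Hence

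$$
t_d(\Lambda,H)=\max_{(n,K)\in S_d}\big(\mathcal E_{n,K}(\Pi_\Lambda,H)-C_0n^{-\gamma_0}\big)_+
$$

is jointly continuous. We set $t_d=0$ if $S_d$ is empty.

Map $\Lambda$ to the set of all $\Lambda'$ such that, for every $d$, the measure $\Lambda_d'$ is concentrated on the maximizers of $t_d(\Lambda,\cdot)$. This correspondence has a closed graph and nonempty convex values. On a compact convex subset of a locally convex Hausdorff space, such a correspondence has a fixed point (Glicksberg, 1952). Call it $\Lambda^\dagger$.

By (S8), $t_d(\Lambda^\dagger,\cdot)$ vanishes on a set of $\Lambda_d^\dagger$-mass at least $1/2$. Since $\Lambda_d^\dagger$ is concentrated on its maximizers, it vanishes identically. The sets $S_d$ cover all pairs with $n\ge2$, and $n=1$ is trivial. This proves (a) for $\Pi^\dagger=\Pi_{\Lambda^\dagger}$.

**Step 5: Proof of (b).** Return to noise units, and take any sequence of distributions $G^\star$. Given $\varepsilon\in(0,1)$, choose $d$ with $h=R2^{-d}\in(\varepsilon/2,\varepsilon]$. Let $p_j=G^\star[jh,(j+1)h)$.

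Under $\Lambda_d^0$, the event that $q_j\ge(1-\varepsilon)p_j$ for all $j$ has probability $\varepsilon^{2^d}$. Its mass under $\Pi^\dagger$ is thus at least $e^{-C_\varepsilon R}$. On this event, (S2) applies with $\tilde G$ the smoothed version of $\sum_jp_j\delta_{jh}$, and $W_2^2\le3\varepsilon^2$.

For the covering condition, note that convolution contracts total variation. Each level is therefore covered by $e^{C_\varepsilon R}$ balls of radius $\varepsilon$. At all but $O(\log(2R/\varepsilon))$ levels, smoothing moves $f_H$ by at most $\varepsilon$, so these levels share one cover of radius $2\varepsilon$. Since $R=o(n)$, Lemma S2 gives (b).

**Step 6: Proof of (c).** In the original units, the law of $\nu$ under $\Pi^\dagger$ has a positive density $p$. At each Lebesgue point $\nu^\star$ of $p$, and for each fixed $z\in\mathbb R^n$,

$$
\int|p(\nu^\star+x/R)-p(\nu^\star)|\,\varphi_n(x-z)\,dx\to0.
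$$

This is the standard theorem on approximate identities, since $\varphi_n(x-z)\le C_ze^{-\|x\|^2/4}$. Take $z=R(U-\nu^\star)$, whose law does not depend on $K$. The posterior of $R(\nu-U)$ then tends to $\mathrm N(0,I_n)$ in total variation, in probability. Hence $P_i-P_i^{\rm diff}\to0$ in probability. ∎
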